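# Model-free optimal control with any number of ports: a necessary and sufficient reciprocity condition for coordinate-free classes of systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear-quadratic optimal input of an externally symmetric system can be learned from a number of experiments that does not grow with the number of ports. We determine exactly which prior knowledge has this effect. The setting is a class of square, strictly proper, continuous-time systems that is closed under direct sums and orthogonal changes of port coordinates. We use unit weights, worst-case measurement noise, and all realizations obeying uniform bounds on size, stabilizability and detectability.

Arbitrarily small additive loss is attainable for every choice of these bounds, with a number and accuracy of experiments independent of dimension, if and only if the transposed Markov parameters are uniform limits of noncommutative polynomials in the Markov parameters. Equivalently, the class permits no one-way transmission, even asymptotically. The same condition is necessary and sufficient for near-optimal infinite-horizon output feedback with a noise gain independent of dimension. Necessity holds against nonlinear, randomized and centralized methods. Whether or not the condition holds, the best attainable loss is the value of a convex problem. Lossless systems satisfy the condition, and passive systems as a class do not. The required effort is shown to be finite but is not estimated.

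## 1 Introduction

Consider the output-regulation problem

$$
\begin{array}{ll}
\text{minimize} & J_T(x_0,u)=\int_0^T |y(t)|^2+|u(t)|^2\,dt\\[2pt]
\text{subject to} & \dot x=Ax+Bu,\quad y=Cx,\quad x(0)=x_0,
\end{array}\tag{1}
$$

where $x(t)\in\mathbb R^n$, $u(t),y(t)\in\mathbb R^m$, and the matrices are unknown. Each pair $(u_i,y_i)$ is called a port.

The optimality condition for (1) involves the adjoint system, on which one cannot experiment. Taghavian, Dörfler and Johansson [1] showed that an externally symmetric system supplies its own adjoint when its output is played back in reverse. Their iteration takes two experiments per step and contracts at a rate set by the system gain. The number of experiments therefore grows with neither $n$ nor $m$.

This leaves open what symmetry contributes. A better algorithm might do without it, or a different physical property, such as passivity, might serve equally well. We answer this question for prior knowledge that refers neither to the number of ports nor to their coordinates.

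### 1.1 State-of-the-art

#### 1.1.1 Infinite horizon problems

Adaptive stabilization needs very little prior knowledge [2], but its transient cost can be exponential in the dimension [3]. Guarantees with a weak dependence on dimension are known under low intrinsic complexity, sparsity or low rank [4, 5]. The infinite-horizon method of [1] needs a small gain, resets, state measurements and a rank condition.

Luo and Miller [6] and Miller [7] obtain near-optimal cost on compact sets of plants with linear periodic controllers. These controllers estimate the optimal input by rapid probing. Miller and Davison [8] recover centralized performance on a given plant with a decentralized periodic controller. Our probing construction follows this line of work, with estimates that are uniform in $n$ and $m$.

#### 1.1.2 Finite horizon problems

Without symmetry, iterative learning control evaluates the adjoint by separate experiments on the channels [9]. Sufficient conditions beyond ordinary reciprocity have been found for generating adjoints in physical hardware [10, 11].

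The closest converse results concern static matrices. Solving an orthogonal linear system without the transpose takes a number of matrix-vector products proportional to the dimension [12]; see also [13]. For normal matrices with spectrum in a given set, this number is governed by scalar polynomial approximation [14]. We borrow the device of hiding an instance behind a random rotation from this literature [12, 14–16]. We know of no earlier necessary and sufficient condition for dynamical systems, whose Markov parameters need be neither normal nor commuting.

### 1.2 Contributions

We consider classes closed under direct sums and rotations of the ports (Assumption 1), with uniformly regular realizations (Section 2.1). Losses are additive and are measured relative to $|x_0|^2$.

#### 1.2.1 A necessary and sufficient condition

We introduce *algebraic reciprocity* and prove that it is equivalent to each of the following properties, required for every value of the regularity bound:

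- The class contains no asymptotic isolator (Proposition 1).
- Problem (1) can be solved to any accuracy with a number of experiments and a noise tolerance independent of dimension (Theorem 2).
- Output feedback can come arbitrarily close to the infinite-horizon optimal cost with a noise gain independent of dimension (Theorem 4).

#### 1.2.2 The exact loss

For both horizons, we identify the best loss that arbitrary methods can attain uniformly in the dimension (Theorems 1 and 3). It is approached by a linear rule that acts identically and separately at each port.

#### 1.2.3 The place of symmetry

If the class is also closed under parallel connection and scalar filtering, the condition forces all its members to be symmetric or all to be skew-symmetric (Proposition 2). Otherwise there are further examples, including lossless networks with gyrators. For passive systems, near-optimality forces the noise gain to grow at least linearly in the number of ports (Section 6).

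### 1.3 Notation

A prime denotes transposition, and $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|$ for operator norms and for the $L^2(0,T)$ norm of signals. The letter $c$ denotes constants that may change between formulas but never depend on the plant, on $n$ or on $m$.

## 2 Preliminaries

A plant is a triple $p=(A,B,C)$. Its Markov parameters, transfer matrix and impulse response are

$$
M_j=CA^jB,\qquad G(s)=\sum_{j\ge0}M_js^{-j-1},\qquad g(t)=\sum_{j\ge0}M_j\frac{t^j}{j!}.
$$

On $[0,T]$ we have $y=\mathcal Gu+d$, where $d(t)=Ce^{At}x_0$ and

$$
\mathcal Gu(t)=\int_0^t g(t-s)u(s)\,ds,\qquad \mathcal G^*u(t)=\int_t^T g(s-t)'u(s)\,ds.
$$

The optimal input is $u^\star=-\mathcal Kd$, where $\mathcal K=(I+\mathcal G^*\mathcal G)^{-1}\mathcal G^*$. The optimal cost $J_T^\star$ satisfies

$$
\|u-u^\star\|^2\le J_T(x_0,u)-J_T^\star(x_0)\le(1+\|\mathcal G\|^2)\|u-u^\star\|^2.\tag{2}
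$$

### 2.1 Classes of systems

A plant is *$\rho$-regular* if there are matrices $K_0,L_0$ such that $A,B,C,K_0,L_0$ have norm at most $\rho$ and

$$
\|e^{(A-BK_0)t}\|\le\rho e^{-t/\rho},\qquad \|e^{(A-L_0C)t}\|\le\rho e^{-t/\rho}\qquad(t\ge0).
$$

Every stabilizable and detectable plant, stable or not, is $\rho$-regular for some $\rho$. Its infinite-horizon optimal cost is $J^\star(x_0)=x_0'Px_0=\lim_{T\to\infty}J_T^\star(x_0)$, where $P$ is the stabilizing solution of

$$
A'P+PA-PBB'P+C'C=0.
$$

The optimal gain is $K=B'P$. Using the input $u=-K_0x$ shows that $\|P\|\le c$. Writing $\dot x=(A-L_0C)x+L_0y+Bu$ shows that every input satisfies

$$
|x(t)|^2+\int_0^t|x(s)|^2ds\le c\big(|x_0|^2+J_t(x_0,u)\big).\tag{3}
$$

These two constants depend only on $\rho$.

Prior knowledge is a nonempty set $\mathbb G$ of square, strictly proper, real rational transfer matrices of various sizes.

**Assumption 1.** If $G_1,G_2\in\mathbb G$, then $G_1\oplus G_2\in\mathbb G$. If $G\in\mathbb G$ and $O$ is orthogonal, then $OGO'\in\mathbb G$.

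Symmetry, passivity, losslessness and gain bounds all define such sets. Let $\mathcal P_\rho$ be the set of $\rho$-regular plants of any order, minimal or not, with $G\in\mathbb G$. We consider only values of $\rho$ for which this set is nonempty.

### 2.2 The spaces $\mathcal M_\rho$ and $\mathcal E_\rho$

We regard matrix expressions as functions of $p\in\mathcal P_\rho$, with the norm $\sup_p\|\cdot\|$. Define two closed real linear spans, in which empty products are allowed:

$$
\mathcal M_\rho=\overline{\operatorname{span}}\{M_{i_1}\cdots M_{i_s}\},\qquad
\mathcal E_\rho=\overline{\operatorname{span}}\{M_{i_1}\cdots M_{i_s}CA^j\}.
$$

We omit $\rho$ when it is fixed. Directly from the definitions,

$$
\mathcal M\mathcal M\subset\mathcal M,\quad \mathcal M\mathcal E\subset\mathcal E,\quad \mathcal EA\subset\mathcal E,\quad \mathcal EB\subset\mathcal M.\tag{4}
$$

In particular, $g(t)\in\mathcal M$ and $Ce^{At}\in\mathcal E$. Elements of both spaces respect direct sums. The rotation $(A,B,C)\mapsto(A,BO',OC)$ sends $H\in\mathcal M$ to $OHO'$ and $F\in\mathcal E$ to $OF$.

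A *policy* is a function $U\in L^2(0,T;\mathcal E)$. It prescribes the input $u(t)=U(t)x_0$ on every plant. Step functions are dense among policies.

### 2.3 Problem statement

Fix $T<\infty$. A learning algorithm knows $\mathbb G$, $\rho$ and $m$, but not the plant. It has *effort $k$* if it performs at most $k$ experiments of the following kind. It chooses the initial state to be either $x_0$ or $0$, applies an input with $\|u\|\le1$, and receives $y+\eta$, where $\|\eta\|\le1/k$. The error $\eta$ may depend on the input. All choices may be adaptive and randomized, subject only to measurability.

The algorithm finally returns an input $\hat u$. It is *$\varepsilon$-accurate* if

$$
\mathbb E\,J_T(x_0,\hat u)\le J_T^\star(x_0)+\varepsilon
$$

for all $m$-port plants in $\mathcal P_\rho$, all $|x_0|\le1$ and all admissible errors. We ask when $k$ can be chosen independently of $m$.

## 3 Algebraically reciprocal systems

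We call $\mathbb G$ *algebraically reciprocal* if

$$
M_j'\in\mathcal M_\rho\qquad\text{for all } j \text{ and } \rho.\tag{5}
$$

Symmetric systems satisfy (5) with $M_j'=M_j$. In general, the approximating polynomials may depend on $j$, $\rho$ and the accuracy, but each must work for the whole of $\mathcal P_\rho$.

Condition (5) has a physical meaning. An isolator transmits from a direction $w$ to a direction $v$, while nothing launched along $v$ ever appears along $w$. Let $\mathcal M^{(d)}$ be the span of the products of at most $d$ factors from $M_0,\dots,M_d$, including $I$. Put

$$
\iota_j(\rho)=\lim_{d\to\infty}\ \sup\big\{v'M_jw:\ p\in\mathcal P_\rho,\ |v|,|w|\le1,\ w'Hv=0\text{ for all }H\in\mathcal M^{(d)}\big\}.
$$

The class *contains an asymptotic isolator* if some $\iota_j(\rho)$ is positive. The plant that exhibits the one-way transmission may depend on $d$.

**Proposition 1.** *Under Assumption 1, $\operatorname{dist}(M_j',\mathcal M_\rho)=\iota_j(\rho)$. Hence $\mathbb G$ is algebraically reciprocal if and only if it contains no asymptotic isolator.*

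*Proof.* Consider the functions $H\mapsto|M_j'v-Hv|^2$ on $\mathcal M^{(d)}$, indexed by plants $p$ and unit vectors $v$. They form a convex set, because a combination with weights $t$ and $1-t$ is realized by

$$
\big(p_1\oplus p_2,\ (\sqrt t\,v_1,\sqrt{1-t}\,v_2)\big).\tag{6}
$$

Lemma 6 in the appendix therefore gives

$$
\inf_{H\in\mathcal M^{(d)}}\sup_p\|M_j'-H\|=\sup_{p,\,|v|=1}\operatorname{dist}\big(M_j'v,\mathcal M^{(d)}v\big).
$$

The distance on the right is the maximum of $w'M_j'v$ over $|w|\le1$ with $w\perp\mathcal M^{(d)}v$. Now let $d\to\infty$. ∎

This is a distance formula of the kind introduced by Arveson [17]. With two more closure properties, (5) reduces to symmetry up to sign.

**Proposition 2.** *Let Assumption 1 hold. Suppose also that $\mathbb G$ is closed under addition of members of equal size and under multiplication by stable proper scalar transfer functions. Then $\mathbb G$ is algebraically reciprocal if and only if its members are all symmetric or all skew-symmetric.*

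*Proof.* Sufficiency is immediate. Suppose neither alternative holds. Taking a direct sum, we find $G\in\mathbb G$ with a zero diagonal block and with both $G+G'$ and $G-G'$ nonzero. For each sign, some rotation of $G$ has $f_\pm:=G_{12}\pm G_{21}\ne0$.

Let $E_{ij}$ denote the matrix units. Averaging $D_{11}D_{22}\,DGD$ over diagonal sign matrices $D$ gives $G_{12}E_{12}+G_{21}E_{21}\in\mathbb G$. Exchanging the first two ports and adding or subtracting gives $f_\pm(E_{12}\pm E_{21})\in\mathbb G$.

Choose stable proper scalar filters with $a_+f_+=a_-f_-=f\ne0$. Then $2fE_{12}\in\mathbb G$, and this is an isolator with $v=e_1$ and $w=\pm e_2$. ∎

## 4 Main results

We first show that the best accuracy attainable with bounded effort is the value of the convex problem

$$
\varepsilon_T(\rho)=\inf_U\ \sup_{p\in\mathcal P_\rho,\ |x_0|=1}\big[J_T(x_0,Ux_0)-J_T^\star(x_0)\big],\tag{7}
$$

where $U$ ranges over policies. We then determine when this value is zero.

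A *probe* consists of times $0=t_0<\dots<t_q$ and real scalars $a_{il}$. On $[t_{i-1},t_i)$ it applies

$$
u=\sum_{l<i}a_{il}z_l,
$$

where the reading $z_l$ is the mean of $y+\eta$ over $[t_{l-1},t_l]$. Since the coefficients are scalars, all ports follow the same rule without communicating. The signals of a fixed probe are linear in $(x_0,\eta)$, with bounds that depend only on $\rho$ and the probe. The next lemma adapts the estimation phase of [6, 7].

**Lemma 1.** *Given $F_1,\dots,F_s\in\mathcal E$ and $\delta>0$, there are a probe of duration at most $\delta$ and scalar combinations $f_1,\dots,f_s$ of its readings with the following property. For $\eta=0$, all $p\in\mathcal P_\rho$ and all $x_0$,*

$$
\sup_t|u(t)|\le\delta|x_0|,\qquad |f_i-F_ix_0|\le\delta|x_0|.
$$

*Proof.* Take $|x_0|=1$. All error terms below are uniform in $p$. Call $F$ *readable* if the claim holds for $F$ alone and every $\delta$.

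A probe with the stated bounds moves the state by $O(\delta)$. Hence finitely many readable gains can be read in succession, and the readable gains form a closed linear space.

With $u=0$ and intervals of length $\sigma$, the $j$th forward difference of the readings satisfies

$$
\sigma^{-j}\Delta^jz_1=CA^j\Phi^{j+1}x_0,\qquad \Phi=\sigma^{-1}\int_0^\sigma e^{At}dt=I+O(\sigma).
$$

Thus $CA^j$ is readable. By closure, so is $CA^je^{A\sigma}$ for each fixed $\sigma$.

It remains to show that $M_jF$ is readable whenever $F$ is. First read $F$ and $CA^je^{A\sigma}$ with tolerance $\sigma^3$, obtaining vectors $f$ and $a$. Then apply $u=\sigma f$ for a time $\sigma$. The state becomes

$$
e^{A\sigma}x_0+\sigma^2BFx_0+O(\sigma^3).
$$

Read $CA^j$ at this state with tolerance $\sigma^3$, obtaining $b$. Then $(b-a)/\sigma^2=M_jFx_0+O(\sigma)$. The total duration and the input amplitude are both $O(\sigma)$. ∎

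**Algorithm 1** (evaluation of a step policy with values $F_1,\dots,F_s$).

1. Take a probe from Lemma 1, with $q$ intervals and duration at most $T$.
2. For $i=1,\dots,q$, start from $x_0$, apply the probe input up to time $t_i$ and zero afterwards, and record $z_i$.
3. Form $f_1,\dots,f_s$ and return the step input with these values.

For the converse we need two lemmas. Fix $h=T/\ell$, with $\ell$ an integer. Given $u$, let $\bar u$ be the step function whose value $\bar u_i$ on $[ih,(i+1)h)$ is the mean of $u$ there. Let $\bar y$ be the output under $\bar u$, and let $y^h$ equal $\bar y(ih)$ on that interval. Then

$$
\bar y(ih)=F_i^hx_0+\sum_{l<i}H^h_{i-1-l}\bar u_l,\qquad F_i^h=Ce^{Aih},\quad H_i^h=\int_{ih}^{(i+1)h}g(t)\,dt.\tag{8}
$$

**Lemma 2.** *With $c$ depending only on $\rho$ and $T$,*

$$
\|y^h-y\|\le ch(|x_0|+\|u\|),\qquad J_T(x_0,\bar u)\le(1+ch)J_T(x_0,u).
$$

*Proof.* See Appendix A.1. ∎

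A *$q$-step method* is a possibly randomized rule of the following form. It receives the vectors $F_i^hx_0$, $0\le i<\ell$. It then chooses vectors $v_1,\dots,v_q$ in turn, and receives all the vectors $H_i^hv_l$ after choosing $v_l$. Finally it returns a step input on the grid, with values among the $v_l$.

Let $\mathcal E^0\subset\mathcal E$ be the span of the products $H^h_{i_1}\cdots H^h_{i_s}F_i^h$ with $s<q$ and all indices below $\ell$. Let $\Theta$ be the finite-dimensional space of step policies on the grid with values in $\mathcal E^0$, and put

$$
\mu(p,x_0)=\min_{U\in\Theta}J_T(x_0,Ux_0).
$$

Costs add over direct sums. Hence (6) and Lemma 6 give, for either benchmark $V=J_T^\star$ or $V=J^\star$,

$$
\inf_{U\in\Theta}\sup_{p,\,|x_0|=1}\big[J_T(x_0,Ux_0)-V(x_0)\big]=\sup_{p,\,|x_0|=1}\big[\mu(p,x_0)-V(x_0)\big].\tag{9}
$$

**Lemma 3.** *Let $p\in\mathcal P_\rho$ have $m$ ports. Form the direct sum of $N$ copies of $p$, start it from $(x_0,0,\dots,0)$, and rotate its ports by a Haar-distributed orthogonal matrix $O$. On this plant, the input returned by any $q$-step method has expected cost at least*

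$$
(1-qm/N)\,\mu(p,x_0).
$$

*Proof.* In the unrotated coordinates, write port vectors as $m\times N$ matrices with one column per copy. The plant acts by left multiplication, and its initial state is $x_0e_1'$.

We reveal $O$ gradually. Conditionally on its restriction to a subspace $S$, a Haar matrix is a uniformly distributed isometry from $S^\perp$ to $(OS)^\perp$. Start with $S=\{0\}$ and take independent standard Gaussian $m\times N$ matrices $Z_1,\dots,Z_q$.

- When an unrotated response has a nonzero component in $S^\perp$, choose the image of that component uniformly among the vectors of equal length in $(OS)^\perp$. Then enlarge $S$.
- When $v_l$ has a nonzero component in $(OS)^\perp$, take as its preimage the projection of $Z_l$ onto $S^\perp$, scaled to equal length. Then enlarge $S$.

At the end, complete $O$ by a uniform isometry between the remaining complements. Each step uses the correct conditional law, so $O$ is Haar distributed and independent of the method's seed. By construction, $V_l=O'v_l$ is a scalar linear combination of

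$$
F_i^hx_0e_1',\qquad H_i^hV_s\ (s<l),\qquad Z_1,\dots,Z_l.
$$

Let $W\subset\mathbb R^N$ be the span of the rows of $Z_1,\dots,Z_q$, and let $\zeta$ be the projection of $e_1$ onto $W^\perp$. The law of $W$ is rotation invariant and $\dim W\le qm$. Hence

$$
\mathbb E|\zeta|^2\ge1-qm/N.
$$

Since $Z_l\zeta=0$, induction on $l$ gives $V_l\zeta\in\mathcal E^0x_0$.

Let $J$ be the cost of the returned input, and multiply its unrotated trajectory on the right by $\zeta$. The result is a trajectory of $p$ from $|\zeta|^2x_0$, driven by a step input with values in $\mathcal E^0x_0$. Its cost is at least $|\zeta|^4\mu(p,x_0)$ and at most $|\zeta|^2J$. Thus $J\ge|\zeta|^2\mu(p,x_0)$, and taking expectations completes the proof. ∎

**Theorem 1.** *Let Assumption 1 hold, and fix $\rho$ and $T$.*

*(a) If $\varepsilon>\varepsilon_T(\rho)$, one instance of Algorithm 1 is $\varepsilon$-accurate for all $m$, with an effort independent of $m$.*

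*(b) If, for some $k$, there is an $\varepsilon$-accurate algorithm of effort $k$ for every $m$, then $\varepsilon\ge\varepsilon_T(\rho)$.*

*Proof.* (a) Choose a step policy $U$ whose worst-case loss is below $\varepsilon$. For a fixed probe, the measurement errors change the readings, the experimental inputs and the returned values by $O(1/k)$. Choose first $\delta$ small in Lemma 1 and then $k$ large. The experimental inputs then have norm at most one, and $\hat u$ is uniformly as close to $Ux_0$ as required.

(b) Take $h$ small and answer each experiment with $y^h$. By Lemma 2, this is an admissible measurement. By (8), the algorithm followed by averaging of $\hat u$ is a $q$-step method with $q=(k+1)\ell$. Its chosen vectors are the interval means of its inputs.

The plants in Lemma 3 belong to $\mathcal P_\rho$ and have optimal cost $J_T^\star(x_0)$. Lemmas 2 and 3 therefore give, for $|x_0|=1$,

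$$
(1-qm/N)\,\mu(p,x_0)\le(1+ch)\big(J_T^\star(x_0)+\varepsilon\big).
$$

Let $N\to\infty$, take the supremum over $(p,x_0)$, and use (9). This gives $\varepsilon_T(\rho)\le\varepsilon+O(h)$. Finally let $h\to0$. ∎

To recover transposes from optimal inputs, we attach decaying disturbances to the plant. For $\lambda\ge1$, let $p^\lambda$ be

$$
\dot x=Ax+B(u+\xi_1),\qquad y=Cx+\xi_2,\qquad \dot\xi_1=-\lambda\xi_1,\qquad\dot\xi_2=-\lambda\xi_2.
$$

**Lemma 4.** *There is $\tilde\rho$, depending only on $\rho$ and $\lambda$, such that $p^\lambda\in\mathcal P_{\tilde\rho}$ for all $p\in\mathcal P_\rho$. If $F\in\mathcal E_{\tilde\rho}$, the blocks of $F(p^\lambda)$ acting on $\xi_1$ and $\xi_2$ belong to $\mathcal M_\rho$ as functions of $p$.*

*Proof.* The transfer matrix is unchanged. Padding $K_0$ and $L_0$ with zeros gives block triangular closed-loop matrices. Their diagonal blocks are uniformly exponentially stable and their other blocks are bounded, which proves the first claim.

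The $j$th derivative at zero of the free response from $(0,\xi_1,\xi_2)$ is

$$
\sum_{i<j}(-\lambda)^{j-1-i}M_i\xi_1+(-\lambda)^j\xi_2.
$$

This proves the second claim for the products that span $\mathcal E_{\tilde\rho}$. The claim passes to linear combinations and uniform limits. ∎

**Theorem 2.** *Let Assumption 1 hold, and fix any $T>0$. The following are equivalent.*

*(i) $\mathbb G$ is algebraically reciprocal.*

*(ii) For every $\rho$ and every $\varepsilon>0$, there is $k$ such that an $\varepsilon$-accurate algorithm of effort $k$ exists for every $m$.*

*Proof.* By Theorem 1, (ii) says that $\varepsilon_T(\rho)=0$ for all $\rho$. Let $\beta=T\rho^2e^{\rho T}$, so that $\|\mathcal G\|\le\beta$ on $\mathcal P_\rho$.

*Sufficiency.* By (5), $g(t)'$ is a continuous function with values in $\mathcal M$. Hence both $\mathcal G$ and $\mathcal G^*$ map policies to policies. Apply the iteration of [1] in the form

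$$
U_{i+1}=(1-\alpha)U_i-\alpha\,\mathcal G^*(\mathcal GU_i+Ce^{A\,\cdot}),\qquad U_0=0,\quad \alpha=\frac1{1+\beta^2}.
$$

Every $U_i$ is a policy. At each step the error $U_ix_0-u^\star$ is multiplied by $I-\alpha(I+\mathcal G^*\mathcal G)$, which has norm at most $1-\alpha$. The convergence is uniform over $\mathcal P_\rho$ and $|x_0|=1$. By (2), $\varepsilon_T(\rho)=0$.

*Necessity.* Fix $\rho$. Let $\mathcal Y$ be the closure of the finite sums $\sum_i\phi_i(t)H_i$, with scalar $\phi_i\in L^2(0,T)$ and $H_i\in\mathcal M_\rho$, in the norm

$$
\sup_{p\in\mathcal P_\rho,\ |v|=1}\|Y(\cdot)v\|.
$$

The operators $\mathcal G$, $\mathcal G^*$ and $\mathcal K$ act plant by plant and column by column. They are bounded in this norm and commute with right multiplication by elements of $\mathcal M_\rho$. Such multiplication preserves $\mathcal Y$, and so does $\mathcal G$.

The optimal input of $p^\lambda$ from the state $(0,0,v)$ is $-\mathcal K(e^{-\lambda\cdot}v)$. Since $\varepsilon_T(\tilde\rho)=0$, inequality (2) shows that policies approximate this input uniformly. Lemma 4 then gives

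$$
\mathcal K(e^{-\lambda\cdot}I)\in\mathcal Y.
$$

The exponentials with $\lambda=1,2,\dots$ span a dense subspace of $L^2(0,T)$. Therefore $\mathcal K\mathcal Y\subset\mathcal Y$.

Next, $I-\mathcal G\mathcal K=(I+\mathcal G\mathcal G^*)^{-1}$ and $\|\mathcal G\mathcal K\|\le\beta^2/(1+\beta^2)<1$. It follows that

$$
\mathcal G^*=\mathcal K\sum_{i\ge0}(\mathcal G\mathcal K)^i,
$$

with uniform convergence, so $\mathcal G^*$ also preserves $\mathcal Y$. Applying it to the constant function $I$ shows that

$$
Y(t)=\sum_{j\ge0}M_j'\frac{(T-t)^{j+1}}{(j+1)!}
$$

belongs to $\mathcal Y$. Interval means of elements of $\mathcal Y$ lie in $\mathcal M_\rho$. Since $Y$ is smooth uniformly in $p$, its values and all its derivatives lie there too. The derivatives at $t=T$ give $M_j'\in\mathcal M_\rho$. ∎

**Remark 1 (Role of the assumptions).** Sufficiency does not use Assumption 1. Necessity uses both closure properties. It also uses realizations with stable uncontrollable modes, which are admissible because the prior constrains only the transfer matrix.

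**Remark 2 (Complexity).** Probes take high-order differences, so the effort obtained here may be very large. For symmetric systems on a finite horizon, the algorithm of [1] remains the natural implementation.

## 5 Extension to infinite-horizon problems and output feedback

We now allow no resets, and every exploratory input is charged to the cost. A *controller* for $m$-port plants is a measurable causal map $\Gamma$ on locally square-integrable signals, with $u=\Gamma(y+\eta)$. It may be nonlinear and may depend on a random seed. The noise may depend causally on $u$.

For $r,\gamma\ge0$, the controller *attains $(r,\gamma)$* if

$$
\mathbb E\big[J_T(x_0,u)-\gamma^2\|\eta\|^2\big]\le J^\star(x_0)+r|x_0|^2\tag{10}
$$

for all $m$-port plants in $\mathcal P_\rho$, all $x_0$ and $T$, and all closed-loop trajectories for which the expectation is defined in $[-\infty,\infty]$. The benchmark $J^\star$ has access to both the model and the full state. Define

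$$
r_T=\inf_U\sup_{p,\,|x_0|=1}\big[J_T(x_0,Ux_0)-J^\star(x_0)\big],\qquad r^\star(\rho)=\sup_Tr_T.\tag{11}
$$

The value $r_T$ is nondecreasing in $T$. Also $r^\star\in[0,\infty]$, because $J_T^\star\to J^\star$.

**Lemma 5.** *If $r>r^\star$ and $\delta>0$, there are $T\ge1$ and a policy $U$ such that, for all $p\in\mathcal P_\rho$ and all $x_0$,*

$$
J_T(x_0,Ux_0)\le J^\star(x_0)+r|x_0|^2,\qquad |x(T)|\le\delta|x_0|.
$$

*Proof.* Choose $r_1\in(r^\star,r)$. For any $T$, take a policy $U$ that satisfies the first inequality with $r_1$, and write its state as $x(t)=X(t)x_0$. By (3), there is $b$ independent of $T$ such that $J_T$, $|x(t)|^2$ and $\int_0^T|x|^2$ are each at most $b|x_0|^2$. Put

$$
\tilde U(t)=\Big(1-\frac tT\Big)U(t)+\frac1T\int_0^tU(t-s)X(s)\,ds.
$$

This is a policy, by (4) and the variation-of-constants formula for $X$. Differentiation verifies that its state map is

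$$
\tilde X(t)=\Big(1-\frac tT\Big)X(t)+\frac1T\int_0^tX(t-s)X(s)\,ds.
$$

We have $T^{-1}\int_0^T|x|\le\sqrt{b/T}\,|x_0|$. Together with Minkowski's inequality, this gives

$$
|\tilde X(T)x_0|\le\frac b{\sqrt T}|x_0|,\qquad J_T(x_0,\tilde Ux_0)^{1/2}\le J_T(x_0,Ux_0)^{1/2}+\frac b{\sqrt T}|x_0|.
$$

Thus $\tilde U$ has both properties when $T$ is large. ∎

A *periodic probe* repeats one probe indefinitely and clears its readings after each period. It is a linear, decentralized, sampled-data controller.

**Theorem 3.** *Let Assumption 1 hold, and fix $\rho$.*

*(a) If $r>r^\star(\rho)$, there are $\gamma<\infty$ and one periodic probe that attains $(r,\gamma)$ for all $m$. For $\eta=0$, it makes the state decay exponentially, uniformly over $\mathcal P_\rho$.*

*(b) If, for some $\gamma<\infty$, there is a controller attaining $(r,\gamma)$ for every $m$, then $r\ge r^\star(\rho)$.*

*Proof.* (a) Let $V(x)=J^\star(x)+r|x|^2$, and choose $\epsilon>0$ with $r-4\epsilon>r^\star$. Lemma 5 gives $T$ and a policy for which

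$$
J_T(x_0,u)+V(x(T))\le V(x_0)-3\epsilon|x_0|^2.
$$

Approximate this policy by a step policy. At the start of the period, read its values by Lemma 1. Apply the resulting estimates during the rest of the period. For $\eta=0$, the input can be made uniformly as close to $Ux_0$ in $L^2(0,T)$ as we wish. The inequality therefore persists with $2\epsilon$ in place of $3\epsilon$.

With noise, the left side is a nonnegative quadratic form $\Psi(x_0,\eta)$, and $\Psi(0,\eta)\le c\|\eta\|^2$. For every $\theta>0$,

$$
\Psi(x_0,\eta)\le(1+\theta)\Psi(x_0,0)+(1+1/\theta)\Psi(0,\eta).
$$

Choosing $\theta$ small, we obtain a $\gamma$ independent of the plant such that

$$
J_T(x_0,u)+V(x(T))\le V(x_0)-\epsilon|x_0|^2+\gamma^2\|\eta\|^2.
$$

Summing over periods proves (10) at multiples of the period. Other horizons follow by extending $\eta$ by zero. Since $r|x|^2\le V(x)\le c|x|^2$, the same inequality gives exponential decay.

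(b) Fix $T$ and $h=T/\ell$, and take $|x_0|=1$. Feed the controller the signal $y^h$, which amounts to choosing $\eta=y^h-y$. By (8) and causality, this defines a closed-loop trajectory one interval at a time. The resulting $\bar u$ is the output of an $\ell$-step method.

Lemma 2 gives $\gamma^2\|\eta\|^2\le\delta(1+J_T(x_0,u))$, where $\delta=c\gamma^2h^2$. If $\delta\le1$, then

$$
J_T(x_0,u)-\gamma^2\|\eta\|^2\ge\frac{1-\delta}{1+ch}J_T(x_0,\bar u)-\delta.
$$

Apply this to the plant with $Nm$ ports in Lemma 3, take expectations, and use (10). Since $\mu(p,x_0)\le J_T(x_0,0)\le c$, we obtain

$$
\mu(p,x_0)-J^\star(x_0)\le r+c\Big(\frac1\ell+\frac{\gamma^2}{\ell^2}+\frac{\ell m}N\Big),\tag{12}
$$

where $c$ depends only on $\rho$ and $T$. If $\delta>1$, then (12) holds trivially after enlarging $c$.

Let $N\to\infty$, apply (9), and then let $\ell\to\infty$. This gives $r_T\le r$ for every $T$. ∎

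**Theorem 4.** *Under Assumption 1, the following are equivalent.*

*(i) $\mathbb G$ is algebraically reciprocal.*

*(ii) For every $\rho$ and every $r>0$, there is $\gamma<\infty$ such that, for every $m$, some controller attains $(r,\gamma)$.*

*(iii) For every $\rho$ and every $r>0$, one periodic probe exponentially stabilizes all of $\mathcal P_\rho$ and attains $(r,\gamma)$, with $\gamma$ independent of $n$ and $m$.*

*Proof.* By Theorem 3, each of (ii) and (iii) says that $r^\star(\rho)=0$ for all $\rho$. If (i) holds, the proof of Theorem 2 gives $r_T\le\varepsilon_T=0$ for every $T$, so $r^\star=0$.

Conversely, suppose that $r^\star(\rho)=0$ for all $\rho$. We first show that $K\in\mathcal E_\rho$. For $0<\delta<1$, Lemma 5 and completion of squares give a policy with

$$
\int_0^T|u+Kx|^2dt=J_T(x_0,u)+J^\star(x(T))-J^\star(x_0)\le\delta^2\qquad(|x_0|=1).
$$

Here $\|u\|\le c$, so $|x(t)-x_0|\le c\sqrt t$ on $[0,1]$, with $c$ depending only on $\rho$. Averaging $u+Kx$ over $[0,\delta]$ gives

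$$
\sup_p\Big\|K+\frac1\delta\int_0^\delta U(t)\,dt\Big\|\le c\sqrt\delta.
$$

Hence $K\in\mathcal E_\rho$, and this holds for every $\rho$.

Now write the optimal gain of $p^\lambda$ as $[\,K\ \ K_1\ \ K_2\,]$, and put $A_K=A-BK$. The off-diagonal block $P_{12}$ of its Riccati solution satisfies $(\lambda I-A_K')P_{12}=[\,K'\ \ C'\,]$. Therefore

$$
K_1'=K(\lambda I-A_K)^{-1}B,\qquad K_2'=C(\lambda I-A_K)^{-1}B.
$$

By Lemma 4, $K_1,K_2\in\mathcal M_\rho$. For all large $\lambda$ we have $\|K_1\|\le1/2$ uniformly, and the resolvent identity gives $K_2'=G(\lambda)(I-K_1')$. It follows that

$$
G(\lambda)'=\sum_{i\ge0}K_1^iK_2\in\mathcal M_\rho.
$$

Finally, uniformly over $\mathcal P_\rho$,

$$
M_j'=\lim_{\lambda\to\infty}\lambda^{j+1}\Big(G(\lambda)'-\sum_{i<j}M_i'\lambda^{-i-1}\Big).
$$

Induction on $j$ proves (5). ∎

**Remark 3 (Exact measurements).** The obstruction persists without noise if the sampling rate is bounded. Suppose controllers sample $y$ and hold $u$ with a period $h$ independent of $m$, and satisfy (10) for $\eta=0$. On $[0,\ell h]$ they are $\ell$-step methods. Lemma 3 and (9) then give $r\ge r^\star$ directly.

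## 6 Examples

### 6.1 Example 1: symmetric and lossless systems

Suppose $\Sigma_eG'=G\Sigma_e$ for a known signature matrix $\Sigma_e$. Replacing $y$ by $\Sigma_ey$ makes the transfer matrix symmetric and leaves (1) unchanged. Theorem 4 then gives near-optimal regulation of all such $\rho$-regular plants, including unstable ones. It needs no resets, state measurements or rank condition.

Lossless systems satisfy $G(s)'=-G(-s)$, that is, $M_j'=(-1)^jM_j$. They are algebraically reciprocal, although gyrators can make them nonsymmetric. Theorems 2 and 4 apply to them in the same way.

### 6.2 Example 2: passive systems

The class of passive systems contains the isolator

$$
A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad B=C=I.
$$

For $x_0=e_1$, every policy uses only the first port. Its cost is at least the optimal cost of the scalar plant $1/(s+1)$, which tends to $\sqrt2-1$ as $T\to\infty$. The entries of the Riccati solution satisfy

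$$
P_{12}=\frac{P_{11}}{2+P_{11}+P_{22}}>0,\qquad P_{11}=\sqrt{2-P_{12}^2}-1.
$$

Hence $r_0=\sqrt2-1-P_{11}$ is positive.

Given $0\le r<r_0$, fix $T$ and $\epsilon>0$ such that $\mu-J^\star\ge r+\epsilon$ for every $\ell$. In (12), take $m=2$ and $\ell=\lfloor\epsilon N/(8c)\rfloor$. For large $N$ this forces $c\gamma^2/\ell^2\ge\epsilon/2$.

Thus, once $\rho$ is large enough to admit this plant, every controller with loss $r<r_0$ on passive systems with $2N$ ports has noise gain at least a constant times $N$. In circuit terms, the prior may allow resistors or gyrators, but allowing both admits isolators.

### 6.3 Example 3: nonlinear reciprocity laws

Let $\Omega\subset\mathbb C$ be compact, nonempty and closed under conjugation. Let $\mathbb G$ consist of the matrices $Z/(s+1)$, where $Z$ is real and normal with spectrum in $\Omega$. For a real polynomial $f$,

$$
\sup_Z\|Z'-f(Z)\|=\max_{z\in\Omega}|\bar z-f(z)|.
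$$

Lavrentiev's theorem [18] states that the polynomials are dense in $C(\Omega)$ if and only if $\Omega$ has empty interior and connected complement. By the Stone–Weierstrass theorem, this density is equivalent to the approximability of $\bar z$. Real coefficients suffice because $\Omega$ is closed under conjugation.

These two topological conditions therefore decide whether $\mathbb G$ is algebraically reciprocal. A proper arc of the unit circle qualifies, and the full circle does not. No single orthogonal matrix is an isolator, since its invariant subspaces are reducing. This shows that the limit in the definition of $\iota_j$ is needed.

The same theorem covers direct sums of symmetric and lossless systems, in unknown proportion and orientation. Their Markov parameters are normal, with spectra in a bounded cross on the two axes, so (5) holds.

## 7 Conclusion

For coordinate-free classes of uniformly regular systems with unit weights, one condition decides whether model-free optimal control scales to arbitrarily many ports. The transpose of the system must be uniformly approximable by polynomials in its own Markov parameters. External symmetry is the simplest instance, and asymptotic isolators are the only obstruction. The answer is the same for repeated experiments and for feedback along one trajectory. When the condition fails, (7) and (11) give the unavoidable loss.

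We have not determined how the effort or the noise gain grows as the loss approaches its limit. General weighting matrices, and priors tied to particular coordinates such as sparsity, also remain to be treated.

## A Appendix

**Lemma 6.** *Let $\Theta$ be a finite-dimensional real vector space. Let $\mathcal Q$ be a nonempty convex set of functions $\psi(\theta)=\|a+L\theta\|^2-b$, where $L$ is a linear map into a Hilbert space and $b\le c$ for a common $c\ge0$. Then*

$$
\inf_\theta\sup_{\psi\in\mathcal Q}\psi(\theta)=\sup_{\psi\in\mathcal Q}\inf_\theta\psi(\theta).
$$

*Proof.* Only the inequality $\le$ needs proof, and we may assume that the right side $s$ is finite. Factor out the common kernel of the maps $L$. Finitely many of these maps then have trivial common kernel, so the average $\psi_0\in\mathcal Q$ of the corresponding functions is coercive.

Fix $t\in(0,1)$. For each $\psi\in\mathcal Q$, the function $t\psi_0+(1-t)\psi$ has minimum at most $s$. This minimum is attained in the compact convex set $\Theta_t=\{t\psi_0\le s+c\}$.

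Fan's minimax theorem [19] allows minimum and supremum to be exchanged for a function that is continuous and convex on a compact convex set in one variable and concave in the other. It gives $\theta\in\Theta_t$ such that $t\psi_0(\theta)+(1-t)\psi(\theta)\le s$ for all $\psi$. Hence $\sup_\psi\psi(\theta)\le(s+tc)/(1-t)$. Let $t\to0$. ∎

### A.1 Proof of Lemma 2

Averaging is an orthogonal projection, so $\|\bar u\|$ and $\|u-\bar u\|$ are at most $\|u\|$. The function $v(t)=\int_0^t(u-\bar u)$ vanishes at the grid points, which gives $\|v\|\le h\|u\|$. Integration by parts yields

$$
y(t)-\bar y(t)=CBv(t)+\int_0^tCAe^{A(t-s)}Bv(s)\,ds.
$$

Thus $\|y-\bar y\|\le ch\|u\|$, and so $J_T(x_0,\bar u)^{1/2}\le(1+ch)J_T(x_0,u)^{1/2}$. Squaring and using $h\le T$ proves the second estimate.

The difference $\bar y-y^h$ vanishes at the left end of each interval. Hence

$$
\|\bar y-y^h\|\le h\|\dot{\bar y}\|\le ch(|x_0|+\|u\|),
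$$

and the triangle inequality proves the first estimate. ∎

## References

[1] H. Taghavian, F. Dörfler and M. Johansson. Optimal control of continuous-time symmetric systems with unknown dynamics and noisy measurements. *Automatica*, doi:10.1016/j.automatica.2025.112609; arXiv:2403.13605.

[2] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters* 6, 1985.

[3] X. Chen and E. Hazan. Black-box control for linear dynamical systems. *Conference on Learning Theory*, 2021.

[4] J. C. Perdomo, M. Simchowitz, A. Agarwal and P. Bartlett. Towards a dimension-free understanding of adaptive linear control. arXiv:2103.10620.

[5] M. Boveiri and P. Mohajerin Esfahani. Discrete-time adaptive control in high dimensions: near dimension-free performance via mirror descent. arXiv:2608.02256.

[6] L. Luo and D. E. Miller. Near optimal LQR performance for uncertain first order systems. *Mathematical Theory of Networks and Systems*, 2002.

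[7] D. E. Miller. Near optimal LQR performance for a compact set of plants. *IEEE Transactions on Automatic Control* 51, 2006.

[8] D. E. Miller and E. J. Davison. Near optimal LQR control in the decentralized setting. *IEEE Conference on Decision and Control*, 2011.

[9] J. Bolder, S. Kleinendorst and T. Oomen. Data-driven multivariable ILC: enhanced performance by eliminating L and Q filters. *International Journal of Robust and Nonlinear Control* 28, 2018.

[10] C. Bösch, Y. Gediz, C. C. Wanjura and H. E. Türeci. Unifying physical backpropagation. arXiv:2608.11585.

[11] C. Li, R. Li, J. Che, C.-Z. Wang and L. Huang. Symmetry-driven in-situ physical adjoint computing beyond reciprocity. arXiv:2610.34637.

[12] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[13] D. Halikias, M. E. Hochstenbach and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335.

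[14] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955.

[15] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM* 71, 2024.

[16] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

[17] W. Arveson. Interpolation problems in nest algebras. *Journal of Functional Analysis* 20, 1975.

[18] T. W. Gamelin. *Uniform Algebras*. Prentice-Hall, 1969.

[19] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences* 39, 1953.
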